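# CONE-CONVEX PROGRAMMING: A SHORT PROOF OF THE MULTIPLIER THEOREM FOR AFFINE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Borwein and Wolkowicz showed that a feasible convex program with an everywhere finite objective, an affine cone constraint of finite dimensional range and a polyhedral side constraint always has a Lagrange multiplier in the dual of its minimal cone. We prove this by one induction on the number of scalar constraints, without separation theorems, relative interiors or the theory of polyhedra. The same induction gives their multiplier theorem for cone-convex constraints. It also gives the polyhedral strengthening of that theorem under an extension hypothesis, which an example shows cannot be omitted.

## 1. INTRODUCTION

Our subject is the program

$$(P_A)\qquad \mu=\inf\{p(x): Ax\in -S,\ x\in\Omega\},$$

in which $p:X\to R$ is convex, $A:X\to R^m$ is affine, $S$ is an arbitrary convex cone and $\Omega$ is polyhedral. We also treat

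$$(P_g)\qquad \mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\},$$

in which $\Omega$ is any convex set, $p$ is convex on $\Omega$ and $g:\Omega\to R^m$ is $S$-convex. Both programs are assumed feasible. Let $S^f$ be the smallest face of $S$ containing all the feasible slacks.

Borwein and Wolkowicz (1981a) found a multiplier for $(P_g)$ in the dual cone of $S^f$, at the price of minimizing the Lagrangian over only part of $\Omega$. The main result of Borwein and Wolkowicz (1981b), Theorem 3 there, is that for $(P_A)$ one may minimize over all of $\Omega$. Their proof combines the earlier theorem with two classical multiplier theorems, one under Slater's condition and one for linear constraints.

The shortest previous route known to us has two stages. One first shows that some feasible slack lies in the relative interior of $S^f$. One then invokes the polyhedral refinement of the separation theorem, or a duality theorem derived from it, see Rockafellar (1970, Theorems 20.2 and 28.2). For conic linear programs the second stage is Proposition 2 of Lourenço, Muramatsu and Tsuchiya (2018). The accounts of facial reduction by Pataki (2013) and Scott (2025) likewise restore a relative interior condition and then appeal to classical duality.

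The proof below needs neither stage. We work with the condition that every point of a convex set can be averaged into the feasible set. For the minimal cone this follows directly from the definition of a face (Lemma 1). The condition is preserved both when a constraint is dropped and when a constraint that cannot be dropped is made an equation. The multipliers can therefore be found one at a time, each as a supremum of quotients (Lemma 2). The point that prevents a constraint from being dropped also makes its multiplier positive. A single application of Lemma 2 then proves the theorem (Section 3). No outside result is used.

Several ingredients are old. In finite dimensions the statement of Lemma 2 is essentially the affine case of Rockafellar (1970, Theorem 28.2), so what we offer is its proof and its use on the minimal cone. Dropping a constraint or passing to its hyperplane is the pattern of the algebraic proofs of the linear Farkas lemma, e.g. Gale (1960) and Bartl (2012). The supremum of quotients is the one dimensional step of the Hahn–Banach theorem. The description of generated faces by segments is in Alfsen (1971), see also Weis (2024).

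Section 4 is not needed for the main result. There we apply the same lemmas to Theorems 1 and 2 of Borwein and Wolkowicz (1981b), which concern $(P_g)$. We obtain the first in full. The second is false as printed. We give a counterexample, and prove the theorem under a hypothesis that its original proof uses tacitly.

## 2. PRELIMINARIES

Throughout, $X$ is a real vector space, and no topology on it is needed. A set is *polyhedral* if it is defined by finitely many affine inequalities $\psi_j(x)\le 0$. The convex cone $S\subset R^m$ contains $0$, but need not be closed or pointed. The map $g$ is *$S$-convex* on $\Omega$ if

$$tg(x)+(1-t)g(x')-g(tx+(1-t)x')\in S\qquad (x,x'\in\Omega,\ 0\le t\le 1).$$

Thus $(P_A)$ is a case of $(P_g)$. We write $F=\Omega\cap g^{-1}(-S)$ and assume $F\neq\emptyset$. The inner product in $R^m$ is written $\lambda y$, and

$$K^+=\{\lambda:\lambda y\ge 0\text{ for all }y\in K\}.$$

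**Definition 1.** (i) A convex cone $K\subset S$ is a *face* of $S$ if $s,s'\in S$ and $s+s'\in K$ imply $s,s'\in K$. The *minimal cone* $S^f$ is the intersection of the faces containing $-g(F)$, and is itself a face.

(ii) A subset $P$ of a convex set $C$ *generates* $C$ if for every $z\in C$ there are $z'\in C$ and $0<t<1$ with $tz+(1-t)z'\in P$.

**LEMMA 1.** *For each $s\in S^f$ there are $x_0\in F$ and $0<t<1$ such that $-g(x_0)-ts\in S^f$.*

PROOF. Let $K$ consist of those $s\in S$ for which

$$-g(x_0)-ts\in S\quad\text{for some }x_0\in F,\ t>0. \tag{1}$$

In (1) we may always decrease $t$. The set $K$ contains $-g(F)$, is closed under nonnegative multiples, and contains two elements of $S$ whenever it contains their sum. Suppose $s_1,s_2\in K$ satisfy (1) with points $x_1,x_2$ and a common $t$. By $S$-convexity, the midpoint $x_0$ of $x_1$ and $x_2$ satisfies

$$-g(x_0)-\tfrac t2(s_1+s_2)\in S,$$

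so $x_0\in F$ and $s_1+s_2\in K$. Hence $K$ is a face, and $S^f\subset K$. Finally, the vector in (1) lies in the face $S^f$, because its sum with $ts$ does. □

**LEMMA 2.** *Let $C$ be a convex subset of a real vector space, let $f:C\to R$ be convex, let $h_1,\dots,h_k$ be affine functionals, and let $\mu\in R$. Suppose that*

$$P=\{z\in C: h_i(z)\le 0,\ i=1,\dots,k\}$$

*generates $C$ and that $f\ge\mu$ on $P$. Then there are $\alpha_1,\dots,\alpha_k\ge0$ such that $f+\sum_i\alpha_ih_i\ge\mu$ on $C$.*

PROOF. We use induction on $k$. If $k=0$, then $P=C$ and there is nothing to prove. For $k>0$ put $h=h_k$ and

$$Q=\{z\in C:h_i(z)\le0,\ i<k\}.$$

This set contains $P$, so it generates $C$. If $f\ge\mu$ on $Q$, we apply the induction hypothesis and take $\alpha_k=0$. Otherwise fix $w\in Q$ with $f(w)<\mu$. Then $w\notin P$, so $h(w)>0$. Put

$$C_0=\{z\in C:h(z)=0\},\qquad P_0=Q\cap C_0\subset P.$$

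Given $z\in C$, choose $y=tz+(1-t)z'\in P$ as in Definition 1. Since $h(y)\le0<h(w)$ and $Q$ is convex, we have $(1-r)y+rw\in P_0$ for some $0\le r<1$. That is,

$$\tau z+(1-\tau)z''\in P_0,\qquad\text{where }\tau=(1-r)t\in(0,1),\quad z''\in[z',w]\subset C. \tag{2}$$

If $h(z)=0$, then (2) forces $h(z'')=0$. Hence $P_0$ generates $C_0$. If $z=w$, then (2) forces $h(z'')<0$. Hence $h$ takes a negative value on $C$.

The induction hypothesis, applied on $C_0$, gives $\alpha_1,\dots,\alpha_{k-1}\ge0$ such that

$$q=f-\mu+\sum_{i<k}\alpha_ih_i$$

is nonnegative on $C_0$. The function $q$ is convex on $C$, and $q(w)<0$. Let $u,v\in C$ satisfy $h(u)>0>h(v)$. Convexity at the point where $[u,v]$ meets $C_0$ gives $h(u)q(v)-h(v)q(u)\ge0$, or

$$-\frac{q(u)}{h(u)}\le-\frac{q(v)}{h(v)}. \tag{3}$$

Let $\alpha_k$ be the supremum of the left side over all $u\in C$ with $h(u)>0$. It is finite because some $v$ exists, and positive because $u=w$ is allowed. Now $q+\alpha_kh\ge0$ holds where $h>0$ by the definition of $\alpha_k$, where $h<0$ by (3), and on $C_0$ by the choice of $q$. □

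An affine equation counts as two opposite inequalities, and so receives a multiplier of unrestricted sign.

## 3. THE MULTIPLIER THEOREM FOR $(P_A)$

The following is Theorem 3 of Borwein and Wolkowicz (1981b), without its topological assumptions. The infimum $\mu$ need not be attained.

**THEOREM 1.** *Let $p:X\to R$ be convex, $A:X\to R^m$ affine, $\Omega$ polyhedral and $F\ne\emptyset$. Then there is $\lambda\in(S^f)^+$ with*

$$\mu=\inf\{p(x)+\lambda Ax:x\in\Omega\}. \tag{4}$$

*A point $a\in F$ is optimal if and only if it attains the infimum in (4) and $\lambda Aa=0$.*

PROOF. If $\mu=-\infty$, take $\lambda=0$. Otherwise write $\Omega=\{x:\psi_j(x)\le0,\ j=1,\dots,n\}$. On the convex cone $C=X\times S^f$ consider the function $f(x,s)=p(x)$ and the constraints

$$Ax+s=0,\qquad \psi_j(x)\le0\quad(j=1,\dots,n).$$

Their solution set is $P=\{(x,-Ax):x\in F\}$, on which $f\ge\mu$. For $(x,s)\in C$, Lemma 1 gives $x_0\in F$ and $0<t<1$ with $(x_0,-Ax_0)-t(x,s)\in C=(1-t)C$. So $P$ generates $C$, and Lemma 2 gives $\lambda\in R^m$ and $\alpha_j\ge0$ with

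$$p(x)+\lambda(Ax+s)+\sum_j\alpha_j\psi_j(x)\ge\mu\qquad(x\in X,\ s\in S^f).$$

Replacing $s$ by large multiples of itself shows that $\lambda\in(S^f)^+$. Taking $s=0$ shows that $p+\lambda A\ge\mu$ on $\Omega$. For $a\in F$ we have $-Aa\in S^f$, and therefore

$$\mu\le p(a)+\lambda Aa\le p(a). \tag{5}$$

Taking the infimum over $a\in F$ proves (4). A point $a\in F$ is optimal exactly when both inequalities in (5) are equalities. □

**Remark 1.** As in the original formulation of $(P_A)$, the objective is convex on $X$. Convexity on $\Omega$ alone would not do. For $X=R$, $\Omega=S=R_+$, $Ax=x$ and $p(x)=-\sqrt{|x|}$, we have $\mu=0$ and (4) fails for every $\lambda$.

## 4. MULTIPLIER THEOREMS FOR $(P_g)$

Let $M$ be the subspace $S^f-S^f$, and put $F^f=\Omega\cap g^{-1}(M)$. For $F\subset G\subset\Omega$, call $\lambda$ a *multiplier on $G$* if $\lambda\in(S^f)^+$ and $p+\lambda g\ge\mu$ on $G$. In that case (5) holds with $g$ in place of $A$. Hence

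$$\mu=\inf\{p(x)+\lambda g(x):x\in G\},$$

and $a\in F$ is optimal exactly when it attains this infimum and $\lambda g(a)=0$. Since $\lambda=0$ serves when $\mu=-\infty$, we take $\mu$ finite in the proofs.

We begin with the result quoted as Theorem 1 in Borwein and Wolkowicz (1981b).

**THEOREM 2.** *Every feasible program $(P_g)$ has a multiplier on $F^f$.*

PROOF. On the convex set

$$C=\{(x,y)\in\Omega\times M: y-g(x)\in S\}$$

impose the constraint $y=0$, whose solution set is $P=F\times\{0\}$. Given $(x,y)\in C$, write $y=s-s'$ with $s,s'\in S^f$, and choose $x_0,t$ for $s$ by Lemma 1. Then $(x_0,-ty)\in C$ and

$$\frac{t}{1+t}(x,y)+\frac1{1+t}(x_0,-ty)\in P.$$

So $P$ generates $C$, and Lemma 2 gives $\lambda$ with $p(x)+\lambda y\ge\mu$ on $C$. Put $y=g(x)+s$ with $x\in F^f$ and $s\in S^f$. Scaling $s$ gives $\lambda\in(S^f)^+$, and $s=0$ gives $p+\lambda g\ge\mu$ on $F^f$. □

Theorem 2 of Borwein and Wolkowicz (1981b) asserts that there is a multiplier on any polyhedral set $G$, with $F\subset G\subset\Omega$, on which $g$ is $S^f$-convex. Its proof applies the multiplier theorem for linear constraints to an objective $p+\bar\lambda g$ that is known to be convex only on $G$. That step needs a convex extension beyond $G$, which we now assume explicitly.

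**THEOREM 3.** *Let $G$ be polyhedral, with $F\subset G\subset\Omega$, and let $g$ be $S^f$-convex on $G$. Let $\bar\lambda$ be a multiplier on $G_0=G\cap F^f$ (one exists by Theorem 2). Assume that*

*(E) $p+\bar\lambda g$ agrees on $G$ with a convex function $f:D\to R$, where $D\supset G$ is a convex set generated by $G_0$.*

*Then there is a multiplier on $G$.*

PROOF. Let $\pi$ be the orthogonal projection onto $M^\perp$. Since $\pi$ annihilates $S^f$, the map $\pi g$ is affine on $G$. Extend it to an affine map $B:X\to M^\perp$. If $G$ is defined by the inequalities $\psi_j\le0$, then $G_0$ is defined by these together with $Bx=0$. Lemma 2 gives $\nu\in M^\perp$ and $\alpha_j\ge0$ with

$$f+\nu B+\sum_j\alpha_j\psi_j\ge\mu\quad\text{on }D.$$

On $G$ we have $\nu B=\nu g$ and $\psi_j\le0$. Thus $\bar\lambda+\nu$ is a multiplier on $G$. □

**Remark 2.** The set $G_0$ generates $D$ if $D=X$ or, in a topological vector space, if $G_0$ meets the interior of $D$. So (E) is automatic when $p$ is convex and $g$ is $S^f$-convex on all of $X$. It can also be met when $p$ is convex and $g$ is $S$-convex on $X$ and $(S^f)^+=S^++M^\perp$, because $\bar\lambda$ may then be taken in $S^+$. This covers ordinary convex programs, where $S=R^m_+$.

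The example in Remark 1, with $G=\Omega$, already shows that (E) cannot be omitted. The next example shows that this remains so when $S$ is closed, $p$ is linear, and $g$ is continuous and $S$-convex on the whole space.

**Example 1.** Define $\theta:R^2\to R$ by

$$\theta(x,y)=\begin{cases}\max_{s\in R}\{e^{-s}(1+s-y)-sx\},&x\ge0,\\ e^{-y}-xy,&x\le0.\end{cases}$$

For $x\ge0$ the maximum is attained at the unique solution $s$ of $y=s+xe^s$, which depends smoothly on $(x,y)$. In terms of this $s$,

$$\theta=e^{-s}-(1+s)x,\qquad\nabla\theta=(-s,-e^{-s}). \tag{6}$$

On $x=0$ we have $s=y$, so the two definitions agree there in value and gradient. Thus $\theta$ is continuously differentiable.

Let $\Omega=X=R^4$, with coordinates $(x,y,u,v)$. Put $p=v$ and

$$g=\big(\max(x,0)+\min(x,0)^2,\ \ y^2-u,\ \ \theta(x,y)-v\big),$$

$$S=\{(a,b,c):ta+b/t+c\ge0\text{ for all }t>0\}.$$

For each $t>0$, the function $t\min(x,0)^2+y^2/t+\theta(x,y)$ is convex on $x\ge0$, where $\theta$ is a maximum of affine functions. It is convex on $x\le0$ because the form $tx^2-xy+y^2/t$ is positive definite. Being continuously differentiable, it is convex on $R^2$. Hence $tg_1+g_2/t+g_3$ is convex for every $t>0$, which means that $g$ is $S$-convex on $X$.

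The first coordinate is nonnegative on $S$, and vanishes exactly on the face $\{0\}\times R_+^2$. It follows that

$$F=\{x=0,\ u\ge y^2,\ v\ge e^{-y}\},\qquad \mu=0,\qquad S^f=-g(F)=\{0\}\times R^2_+.$$

On the half space $G=\{x\ge0\}$, the function $g_1$ is affine and $g_2,g_3$ are convex. So $g$ is $S^f$-convex on $G$.

If $p+\lambda g$ were bounded below on $G$, then varying $u$ and $v$ would force $\lambda_2=0$ and $\lambda_3=1$, so that $p+\lambda g=\theta+\lambda_1x$ on $G$. By (6), along the ray $y=\lambda_1+xe^{\lambda_1}$, $x\ge 0$, this equals $e^{-\lambda_1}-x$, which tends to $-\infty$. Hence there is no multiplier on $G$.
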